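# Blocked Gibbs sampling of truncated Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the blocks of a Gibbs sampler for a $d$-dimensional Gaussian distribution truncated to a box. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the precision matrix, and let $\tau_k=k+\sum_{i\ge k}\lambda_i/\lambda_d$. We construct a sampler that changes at most $k$ components per update and has relaxation time $O(k^6\tau_k\log^{10}\tau_k)$, for every mean and every box. The $k-1$ largest eigenvalues thus play no part. Blocks are chosen from the current state, and each update needs one univariate truncated Gaussian variate. If the precision matrix is diagonal plus rank $k-1$, the bound is nearly linear in $d$, whereas blocks chosen from the precision matrix alone may need $(d/k)^k$ updates. We show that the dependence on the spectrum is close to optimal, and extend the result to uniform distributions on polytopes.

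## 1. Introduction

Take a Gaussian vector of dimension $d$ with precision matrix $Q$, and condition its $i$-th component to lie in an interval $(a_i,b_i)$, possibly unbounded. The resulting truncated Gaussian distribution is a full conditional of probit and tobit models. It is also the posterior of a Gaussian linear model with bounded or sign-constrained coefficients.

Chopin (2011) stressed that, inside a larger Gibbs sampler, the mean and the intervals change at every call. An algorithm should therefore be fast for all inputs, without first exploring the target. He gave such algorithms in dimensions one and two and, under sign conditions, rejection samplers with acceptance rate at least $2^{-(d-1)}$. For large $d$ he proposed to update small blocks of components. He closed by asking how the blocks should be chosen to ensure good convergence, and what the best trade-off is.

This paper answers that question, up to factors that are polynomial in the block size and otherwise logarithmic. Our criterion is the spectral gap of a reversible kernel $K$,
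$$\operatorname{gap}(K)=\inf_f\frac{\langle f,(I-K)f\rangle}{\operatorname{Var}f},$$
whose inverse is the relaxation time. Our kernels are positive semi-definite. Hence $t$ steps multiply the $\chi^2$ divergence from the target by at most $(1-\operatorname{gap})^{2t}$, and ergodic averages have asymptotic variance at most $2\operatorname{Var}f/\operatorname{gap}$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and
$$\tau_k=k+\sum_{i=k}^d\frac{\lambda_i}{\lambda_d}.$$

We obtain a gap of at least $c/(k^6\tau_k\log^{10}\tau_k)$ with blocks of size $k$. The only set-up is a decomposition of $Q$, which involves neither the mean nor the box. As an example, consider a regression with $m$ observations, $d$ positive coefficients and independent Gaussian priors. One relaxation time then costs $d\cdot\mathrm{poly}(m,\log d)$ arithmetic operations, however small the noise and however far in the tail the constraints lie.

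Without constraints, the ratio $\sum_{i\ge k}\lambda_i/\lambda_d$ is known to govern block coordinate descent when a block $S$ has probability proportional to $\det Q_{SS}$ (Rodomanov and Kropotov, 2020; see also Mutný et al., 2020). The difficulty with truncation is that a component pressed against its bound cannot make way for the others. We show that, for this reason, every rule based on $Q$ alone can lose a factor exponential in $k$. Our rule looks at how far each component currently is from its bounds.

Section 2 treats Gaussian distributions restricted by a box and by linear equations. Section 3 deduces the general case. Section 4 gives upper bounds on the gap, and Section 5 concludes. Appendix A specifies the algorithm, and Appendix B proves the lower bound on its gap.

## 2. Equality-constrained case

We begin with the distribution
$$p(dx)\propto\exp\left(-\tfrac12x^TPx+h^Tx\right)dx\quad\text{on }\{x\in\mathcal X:Ax=g\},\qquad \mathcal X=\prod_{i=1}^n(a_i,b_i).\tag{2.1}$$
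Here $P$ is positive definite, and $A$ is an $m\times n$ matrix of rank $m$, $1\le m<n$, with columns $A_i$. The set is assumed non-empty, and $dx$ is Lebesgue measure on the affine space $\{Ax=g\}$. Put
$$\tau=\operatorname{tr}P/\lambda_{\min}(P)\ge n.$$

### 2.1. Review of existing samplers

Blocking for untruncated Gaussians was analysed by Roberts and Sahu (1997). For strongly log-concave targets, Ascolani et al. (2024) obtain sharp rates for the Gibbs sampler with disjoint blocks, and Power (2026) treats unequal selection probabilities. These rates deteriorate with a condition number, and a linear equation amounts to an infinite condition number.

Bounds for coordinate updates on a convex body depend on how well rounded the body is in the chosen axes (Laddha and Vempala, 2020; Narayanan et al., 2023; Kook and Vempala, 2026). Barrier methods avoid this dependence (Kannan and Narayanan, 2012; Gatmiry et al., 2023; Kook and Vempala, 2023). Their iteration bounds are powers of the dimension, and each iteration moves every component. The rejection sampler of Botev (2017) solves a saddle-point problem for each input, and its guarantees concern tail limits in fixed dimension.

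We know of no earlier bound for (2.1) that is nearly linear in $\tau$, polynomial in $m$, and free of $A$, $g$, $h$ and the box.

### 2.2. Principle of the algorithm

As in the simplex method, call *basis* a set $B$ of $m$ indices whose columns are independent. The non-basic components are coordinates on the affine space. Changing one of them, $x_i$, and adjusting $x_B$ moves the point along a line. A Gibbs update of the block $B\cup\{i\}$ is therefore a univariate truncated Gaussian draw.

Such an update is useful only if the basic components have room to adjust. We measure room by
$$\delta_i(x)=\min(x_i-a_i,\,b_i-x_i),\qquad \rho_i(x)=\min\{\delta_i(x),\,P_{ii}^{-1/2}\}.$$
We want every $\rho_iA_i$ to be a combination of the vectors $\rho_jA_j$, $j\in B$, with bounded coefficients. Such a basis depends on $x$. To keep $p$ invariant, we draw a random partition of $\mathcal X$ into boxes, called *cells*, attach one basis to each cell, and update within the current cell.

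The partition must seldom separate nearby points, which rules out rounding all $n$ values of $\rho_i$. We record only the outcomes of $O(m\log 2m)$ rounded maximisations, called *contests*. Given weights $w_i\ge0$, not all zero, a contest runs as follows.

1. Draw $U$ uniformly on $[0,1]$, and a uniform ordering of $1,\dots,n$.
2. Let $\theta$ be the smallest number $2^{U+l}$, $l\in\mathbb Z$, with $w_i\rho_i\le\theta$ for all $i$.
3. Let the winner $j$ be the first index in the ordering with $w_j\rho_j>\theta/2$.

For given $U$ and ordering, the outcome is $(\theta,j)$ exactly when
$$w_i\rho_i\le\theta/2\ \ (i\text{ before }j),\qquad \theta/2<w_j\rho_j\le\theta,\qquad w_i\rho_i\le\theta\ \ (i\text{ after }j).\tag{2.2}$$
Each condition involves one component. The points that share a sequence of outcomes thus form a product set, whose connected components are boxes. These are the cells.

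One iteration of the sampler runs the contests listed in Appendix A, which give a cell and a basis $B$. It then performs $J$ Gibbs updates of blocks $B\cup\{i\}$ inside that cell. Each time, $i\notin B$ is drawn with probability proportional to $P_{ii}$.

### 2.3. Results

**Theorem 1.** *For every distribution (2.1) and every $J\ge1$, one iteration is a positive semi-definite kernel, reversible with respect to $p$, and*
$$\operatorname{gap}\ \ge\ \frac{c\,\min(1,J/\tau)}{m^6\log^{10}\tau}.$$

The proof has three steps. Nearby points usually lie well inside the same cell, so isoperimetry shows that exact draws within cells would mix quickly. Within a cell, the block updates would be fast if the bounds on $x_B$ were replaced by a quadratic penalty. Finally, the error made by this replacement is small enough to be absorbed.

### 2.4. Computational cost

A contest, with the update of its weights, costs $O(nm)$ operations. Finding the cell and the basis therefore costs $O(nm^2\log 2m)$. A Gibbs update costs one univariate draw, plus $O(m)$ operations if $P$ is diagonal and $O(mn)$ otherwise.

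If $P$ is diagonal, rescale the components so that $P=I$, and take $J=\tau=n$. One relaxation time then costs $O(nm^8\log^{11}n)$ operations.

### 2.5. Extension to polytopes

Let $p$ be uniform on a non-empty bounded set $\{x\in\mathcal X:Ax=g\}$, where each component has at least one finite bound. Run the algorithm with $\rho_i=\delta_i$, uniform choices of $i$, and uniform draws on segments. Then Theorem 1 holds with $\tau=n$.

To see this, apply it with $h=0$ and $P=\eta I$. For small $\eta$, the cap $\eta^{-1/2}$ on $\rho_i$ does not affect how the cells divide the polytope. As $\eta\to0$ the density tends uniformly to a constant, so the gaps converge.

Thus a walk that changes $m+1$ components at a time relaxes in $O(nm^6\log^{10}n)$ steps on any such polytope, with no preliminary rounding.

## 3. General case: blocks of size $k$

### 3.1. Reduction to the constrained case

We return to a Gaussian distribution with precision $Q$, truncated to a box in $\mathbb R^d$.

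**Theorem 2.** *Let $2\le k\le d$. For every mean and every box, the sampler below is reversible, changes at most $k$ components per update, and satisfies*
$$\operatorname{gap}\ \ge\ \frac{c\,\min(1,J/\tau_k)}{k^6\log^{10}\tau_k}$$
*when it makes $J$ updates per iteration.*

*Proof.* Let $m=k-1$, and obtain $P_0$ from $Q$ by lowering its $m$ largest eigenvalues to $\lambda_d$. Then $Q=P_0+\lambda_dA_0^TA_0$ for some $m\times d$ matrix $A_0$. Introduce the slack variables $z=-A_0x$, which have no bounds. The pair $(x,z)$ has distribution (2.1), with
$$P=\operatorname{diag}(P_0,\lambda_dI_m),\qquad A=(A_0\ \ I_m),\qquad \tau\le2\tau_k.$$
Run the sampler of Section 2 on this pair and apply Theorem 1. ∎

The room of a slack variable is constant, so the cells are boxes in $x$. One may replace each univariate draw by a joint draw, within the cell, of all the components of $x$ indexed by $B\cup\{i\}$. This increases the Dirichlet form of an update, and the proof in Appendix B applies unchanged. For $k=2$, the joint draw is the bivariate problem solved by Chopin (2011).

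The uniformity of Theorem 2 matters inside a larger random-scan Gibbs sampler. If one iteration replaces an exact draw from the truncated Gaussian, the overall gap is multiplied by no less than the smallest value of our bound over the inputs encountered; see Qin et al. (2023).

### 3.2. Extension to linear inequalities

Suppose that $m'$ further linear forms $A'x$ are confined to intervals. Scale them so that $\|A'\|\le1$, add the variables $z'=A'x$, and write
$$x^TP_0x=x^T\left(P_0-\tfrac{\lambda_d}{2}A'^TA'\right)x+\tfrac{\lambda_d}{2}|z'|^2.$$
Theorem 1 then applies with $m=k-1+m'$ and $\tau\le4\tau_k+m'$.

## 4. Upper bounds

### 4.1. Case of blocks chosen from the precision matrix

Let $A$ be an $m\times d$ matrix, $m<d$, any $m$ columns of which are independent. Let $\alpha>0$ be the smallest eigenvalue of $A_S^TA_S$ over $|S|=m$, and put $Q=I+\beta A^TA$. Here $\tau_{m+1}=d+1$ for all $\beta>0$.

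**Proposition 3.** *Fix any distribution on blocks of size at most $k$, possibly depending on $Q$. For the random-scan Gibbs sampler with these blocks, the infimum of the gap over boxes is at most $(k/d)^{m+1}+1/(\alpha\beta)$.*

*Proof.* By averaging, some set $T$ of $m+1$ indices is contained in the random block $S$ with probability at most $(k/d)^{m+1}$. Take mean zero, leave $x_T$ free, and confine the other components to $(-\eta,\eta)$. As $\eta\to0$, the covariance of $x_T$ tends to $Q_{TT}^{-1}$.

Let $f=v^Tx_T$, where $|v|=1$ and $A_Tv=0$. Then $\operatorname{Var}f\to1$. The Dirichlet form of block $S$ is $E\operatorname{Var}(f\mid x_{S^c})$, which never exceeds $\operatorname{Var}f$. It is also at most the residual variance of the linear regression of $f$ on $x_{T\setminus S}$. If $T\not\subset S$, this residual tends to $v_V^TQ_{VV}^{-1}v_V\le1/(\alpha\beta)$, where $V=T\cap S$. ∎

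With $k=m+1$ and $\beta$ large, the worst relaxation time is thus at least of order $(d/k)^k$. Theorem 2 gives $O(dk^6\log^{10}d)$. Even blocks of size $d/2$, if chosen from $Q$ alone, may need a time exponential in $m$.

### 4.2. Case of arbitrary blocks

**Proposition 4.** *Let $d\ge2$, and suppose that $r=\lceil Ck\log d\rceil\le d$. For any $\lambda_1\ge\dots\ge\lambda_d>0$ there is a matrix $Q$ with these eigenvalues and the following property. Every kernel that is reversible with respect to $N(0,Q^{-1})$, and changes at most $k$ components per step, has gap at most $Ck^2\log^2d/\tau_r$.*

*Proof.* Let $(X,X')$ be one stationary step, with $\xi=X'-X$ supported in a set $S$ of size $k$. Then $Q_{SS}\xi_S=(QX')_S-(QX)_S$. Hence $\xi^TQ\xi\le2\chi(X)+2\chi(X')$, where
$$\chi(x)=\max_{|S|=k}(Qx)_S^TQ_{SS}^{-1}(Qx)_S.$$
Since $\chi(X)$ is a maximum of at most $d^k$ variables with law $\chi^2_k$,
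$$E\,\xi^TQ\xi\le Ck\log d.\tag{4.1}$$

Draw the eigenvectors of $Q$ from the Haar measure. Let $\tilde Q\preceq Q$ have eigenvalues $\tilde\lambda_i=\min(\lambda_i,\lambda_r)$. Its trace $t$ satisfies $t\ge r\lambda_r$ and $t\ge\lambda_d\tau_r/2$. For a fixed unit vector $u$, the variable $u^T\tilde Qu$ is distributed as $\sum\tilde\lambda_iZ_i^2/|Z|^2$, with $Z$ standard Gaussian. By Bernstein's inequality, it lies within $t/(4d)$ of $t/d$ except with probability $4e^{-cr}$.

Take a $1/4$-net of the unit sphere of each $k$-dimensional coordinate subspace, with at most $(9d)^k$ points in all. A union bound gives $\tilde Q_{SS}\succeq\frac t{2d}I$ for all $|S|=k$, with probability at least $3/4$. Also with probability at least $3/4$, the unit eigenvector $v$ for $\lambda_d$ has $\|v\|_\infty^2\le C\log d/d$. When both events hold,
$$(v^T\xi)^2\le k\|v\|_\infty^2|\xi|^2\le\frac{Ck\log d}{t}\,\xi^TQ\xi.$$
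Now use (4.1) and the test function $v^Tx$, whose variance is $1/\lambda_d$. ∎

The index $k$ in Theorem 2 cannot be raised even by one. For the matrix of Section 4.1 with $m=k$, inequality (4.1) gives $E|\xi|^2=O(1/\beta)$. The gap then tends to zero as $\beta\to\infty$, while $\tau_{k+1}=d+1$.

## 5. Conclusion

Whatever the truncation, blocks of size $k$ can remove the $k-1$ largest eigenvalues of the precision matrix from the relaxation time, and in general no more. Correlations alone do not identify good blocks. The distances from the current state to the bounds supply the missing information.

We do not expect the factor $k^6\log^{10}\tau_k$ to be sharp. Because of it, the bound improves on single-site updates only when the spectrum has outliers or decays quickly. The result concerns the spectral gap, so burn-in carries a further factor, the logarithm of the initial $\chi^2$ divergence. We have not tested the algorithm numerically.

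## Appendix A: Outline of the algorithm

The algorithm maintains an invertible $m\times m$ matrix $M$. After a contest with outcome $(\theta,j)$, to *exchange column $r$* is to set $\sigma_j=\theta/w_j$ and replace column $r$ of $M$ by $\sigma_jA_j$. Every contest uses fresh random numbers. One iteration from $x$ is as follows.

1. Set $M=I_m$. For $r=1,\dots,m$, hold a contest with $w_i=|(M^{-1}A_i)_r|$, and exchange column $r$.
2. Hold a contest with $w_i=\|M^{-1}A_i\|_\infty$. If $\theta>2$, exchange the first column $r$ for which $|(M^{-1}A_j)_r|=w_j$, and repeat this step.
3. Let $B$ index the columns of $A$ now present in $M$. Let $I_i$ be the largest subinterval of $(a_i,b_i)$ that contains $x_i$ and on which (2.2) holds for all the contests held. The cell is $R=\prod_iI_i$.
4. Repeat $J$ times: draw $i\notin B$ with probability proportional to $P_{ii}$, and draw $x_{B\cup\{i\}}$ from $p(\cdot\mid R)$ given the other components.

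Steps 1 and 2 are a rounded and randomised form of the barycentric spanner construction of Awerbuch and Kleinberg (2008).

Write $\omega$ for all the random numbers of the contests. Given $\omega$, the weights of each contest depend only on the earlier outcomes. The cells therefore form a countable partition of $\mathcal X$, and $B$, $M$ and the $\sigma_j$ are constant on each cell. With $w_i$ denoting the weights of the last contest, we have throughout the cell
$$w_i\rho_i\le2\ \text{ for all }i,\qquad \sigma_j/2<\rho_j\le\sigma_j\ \text{ for }j\in B.\tag{A.1}$$

### A1. Number of contests

An exchange multiplies $|\det M|$ by $\theta$, so $M$ stays invertible. Let $\phi_r$ be row $r$ of $M^{-1}$ just after the $r$-th exchange of Step 1. It equals the previous row $r$ divided by $\pm\theta$. Hence $|\phi_rA_i|\rho_i\le1$ for all $i$.

Let $\Phi$ have rows $\phi_r$. At the end of Step 1, $\Phi M$ is triangular with unit diagonal. At all later times its entries are at most $2$ in absolute value, since $\sigma_j<2\rho_j$. Hadamard's inequality gives $|\det\Phi M|\le(2\sqrt m)^m$. Each exchange in Step 2 at least doubles this determinant. The number of contests is thus at most
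$$m+m\log_2(2\sqrt m)+1\le T:=3m\log_2(2m).$$

### A2. Stability of the cell

Put
$$\varepsilon=\frac1{16T(1+\log n)},\qquad \mathcal N_s(x)=\{x'\in\mathbb R^n:|x_i'-x_i|\le s\,\delta_i(x)\text{ for all }i\}.$$

**Lemma 5.** *For every $x\in\mathcal X$, the cell of $x$ contains $\mathcal N_{2\varepsilon}(x)$ with probability at least $1/2$.*

The pairing of a random threshold with a random ordering comes from Calinescu et al. (2005). The calculation is of the type used by Mendel and Naor (2007).

*Proof.* On $\mathcal N_{2\varepsilon}(x)$, each $\log_2\rho_i$ stays within $\zeta=4\varepsilon$ of its value at $x$. Consider one contest, given the earlier ones. Let $z_i=\log_2\{w_i\rho_i(x)\}$, $z^*=\max_iz_i$ and $N(t)=\#\{i:z_i>t\}$. The threshold $t=\log_2(\theta/2)$ is uniform on $[z^*-1,z^*)$.

The outcome is constant on $\mathcal N_{2\varepsilon}(x)$ provided that $z^*-1+\zeta\le t<z^*-\zeta$, and that the first index with $z_i>t-\zeta$ has $z_i>t+\zeta$. Given such a $t$, the second condition fails with probability
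$$1-\frac{N(t+\zeta)}{N(t-\zeta)}\le\log N(t-\zeta)-\log N(t+\zeta).$$
Since $1\le N\le n$ below $z^*$, the integral of the right-hand side over these $t$ telescopes to at most $2\zeta\log n$.

A contest therefore fails with probability at most $2\zeta(1+\log n)=1/(2T)$. If none fails, the connected set $\mathcal N_{2\varepsilon}(x)$ lies in one cell. ∎

## Appendix B: Lower bound for the spectral gap

The algorithm is unchanged by a common rescaling of the components, so we assume $\lambda_{\min}(P)=1$. Then $P_{ii}\ge1$ and $\tau=\sum_iP_{ii}$. Cells of probability zero are ignored.

For a finite measure $\nu$ and a given system of coordinates, put
$$\mathcal V(f;\nu)=\min_{u\in\mathbb R}\int(f-u)^2d\nu,\qquad \mathcal D_i(f;\nu)=\inf_u\int(f-u)^2d\nu,$$
where the infimum is over functions $u$ that do not depend on coordinate $i$. Both quantities are increasing, concave and homogeneous in $\nu$. We write $p_S$ for the unnormalised restriction of $p$ to $S$.

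### B1. Between cells

For a cell $R$ with basis $B$, set $\eta_j=\varepsilon\sigma_j/6$. The *core* $R^\circ$ consists of the $x\in R$ with $\operatorname{dist}(x_j,I_j^c)\ge3\eta_j$ for all $j\in B$. Define
$$\mathcal O_\omega(f)=\sum_R\mathcal V(f;p_{R^\circ}).$$

**Lemma 6.** $E\,\mathcal O_\omega(f)\ge c\,\varepsilon^2\operatorname{Var}_pf$.

*Proof.* The left-hand side is the Dirichlet form of the reversible kernel $K^\circ$ that draws $\omega$, resamples from $p(\cdot\mid R^\circ)$ if $x$ lies in a core $R^\circ$, and otherwise stays put.

By (A.1), $3\eta_j<\varepsilon\delta_j(x)$. So $\mathcal N_{2\varepsilon}(x)\subset R$ implies $\mathcal N_\varepsilon(x)\subset R^\circ$. By Lemma 5, $K^\circ(x,\cdot)$ and $K^\circ(x',\cdot)$ are within $1/2$ in total variation whenever $x'\in\mathcal N_\varepsilon(x)$.

We use the isoperimetric inequality of Lovász and Vempala (2007, Theorem 2.5). For a log-concave probability $\mu$ on a convex body, and a measurable partition $S_1,S_2,S_3$ of the body,
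$$\mu(S_3)\ge\inf_{x\in S_1,\,x'\in S_2}d_\times(x,x')\;\mu(S_1)\mu(S_2),\qquad d_\times(x,x')=\frac{|x-x'|\,|y-y'|}{|y-x|\,|x'-y'|},$$
where $y,x,x',y'$ lie in this order on a chord with endpoints $y,y'$.

If $d_\times(x,x')\le\varepsilon$, both points $x\pm(x'-x)/\varepsilon$ belong to the body. For a body inside the closure of $\mathcal X$, this forces $x'\in\mathcal N_\varepsilon(x)$. Restrict $p$ to large balls and pass to the limit. We obtain $p(S_3)\ge\varepsilon p(S_1)p(S_2)$ whenever $x'\notin\mathcal N_\varepsilon(x)$ for all $x\in S_1$, $x'\in S_2$.

Given a set $S$, this applies to
$$S_1=\{x\in S:K^\circ(x,S^c)<1/4\},\qquad S_2=\{x\notin S:K^\circ(x,S)<1/4\}.$$
It follows that $p(S_3)\ge\varepsilon p(S)p(S^c)/4$. Indeed, this is immediate if $p(S_1)\le p(S)/2$ or $p(S_2)\le p(S^c)/2$, and otherwise it follows from isoperimetry.

By reversibility, the stationary flow out of $S$ is at least $p(S_3)/8$, hence at least $\phi\,p(S)p(S^c)$ with $\phi=\varepsilon/32$. Cheeger's inequality (Lawler and Sokal, 1988) then gives $\operatorname{gap}(K^\circ)\ge\phi^2/8$. ∎

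### B2. A Gibbs sampler on a box

The next lemma shows that short intervals can stand in for strong convexity, even in the presence of a stiff interaction of low rank.

**Lemma 7.** *Let $\nu\propto\exp\{-\frac12y^THy-G(y)\}$ on a box whose coordinates are divided into narrow and wide ones. Assume that:*

1. *$y^THy\ge\sum_{i\ \mathrm{wide}}y_i^2$ for all $y$;*
2. *for narrow $i$, the side has length at most $1$, and $H_{ii}\le4$;*
3. *$G$ and $\frac12y^TDy-G$ are finite and convex on the whole space, where $D\succeq0$ has rank at most $q$, with $q\ge1$;*
4. *$H_{ii}+D_{ii}+1\le\beta_i$ for all $i$.*

*Put $\kappa=2q\log(e\sum_i\beta_i)+2\log2$. Then, for $F\in L^2(\nu)$,*
$$\mathcal V(F;\nu)\le e\kappa\sum_i\beta_i\,\mathcal D_i(F;\nu).$$

Steps 1 and 2 below are linearised forms of the triangular transport arguments of Ascolani et al. (2024) and Klartag (2014). Step 3 combines a centring tilt, as in Barvinok and Rudelson (2021), with a transfer of concentration, as in Barthe and Milman (2013).

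*Proof.* Normalise $\nu$ to be a probability. Both sides are continuous in $F\in L^2(\nu)$. For bounded $F$ they are also continuous in $\nu$ for the total variation distance. Mollifying $G$ preserves the hypotheses. We may therefore assume that the box is bounded and that $F$ and $G$ are smooth.

*Step 1: a triangular vector field.* Let $\mu\propto e^{-V}$ be any smooth density on the box, and let $F$ be smooth with mean zero. Write $\partial_i^*u=-\partial_iu+u\,\partial_iV$. We claim that
$$F=\sum_ig_i,\qquad g_i=\partial_i^*u_i,$$
where $u_i$ is smooth, depends only on $y_{\le i}=(y_1,\dots,y_i)$, and vanishes at both ends of side $i$.

Suppose that $F_i=F-\sum_{j<i}g_j$ has conditional mean zero given $y_{<i}$. Let $\mu_i$ be the marginal density of $y_{\le i}$. Solve
$$-\partial_i(\mu_iu_i)=\mu_i\,E(F_i\mid y_{\le i})$$
with $u_i=0$ at the left end. Then $u_i=0$ at the right end too, and $E(F_i-g_i\mid y_{\le i})=0$. The claim follows by induction.

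For $j\le i$, integration by parts gives
$$Eg_ig_j=E\left[u_i\{\partial_j^*\partial_iu_j+u_j\,\partial_{ij}V\}\right].$$
Since $\partial_iu_j=0$ for $j<i$,
$$Eg_i^2=E(\partial_iu_i)^2+E(u_i^2\,\partial_{ii}V),\qquad EF^2=\sum_iE(\partial_iu_i)^2+E(u^T\nabla^2V\,u).\tag{B.1}$$

Suppose now that $\nabla^2V\succeq\alpha I$ and $\partial_{ii}V\le\beta_i$, with $\alpha>0$. Then (B.1) gives $\sum_i(\alpha/\beta_i)Eg_i^2\le EF^2$. Also $g_i$ has conditional mean zero given the other coordinates, so
$$EF^2=\sum_iE(Fg_i)\le\sum_i\{\mathcal D_i(F;\mu)\,Eg_i^2\}^{1/2}.$$
The Cauchy–Schwarz inequality yields
$$\operatorname{Var}_\mu F\le\alpha^{-1}\sum_i\beta_i\,\mathcal D_i(F;\mu).\tag{B.2}$$

*Step 2: covariance without $G$.* For $t\in[0,1]$, let $H_t$ be $H$ with $t$ added to its narrow diagonal entries. We show that every $\mu\propto\exp(-\frac12y^TH_ty+\ell^Ty)$ on the box has covariance at most $I$.

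For narrow $i$, each conditional density of $y_i$ has the form $e^{-\psi}$ with $\psi''\le5$. If $u$ vanishes at both ends, put $v=ue^{-\psi/2}$. Integration by parts and Wirtinger's inequality give
$$\int u'^2e^{-\psi}=\int\left\{v'^2+\left(\tfrac14\psi'^2-\tfrac12\psi''\right)v^2\right\}\ge\left(\pi^2-\tfrac52\right)\int v^2\ge\int u^2e^{-\psi}.$$
With hypothesis 1, identity (B.1) now gives $E|u|^2\le EF^2$. Take $F=\xi^T(y-Ey)$ with $|\xi|=1$. Then $EF^2=\xi^TEu\le(EF^2)^{1/2}$, as required.

This holds for every $\ell$. Integrating the second derivative of the log-Laplace transform therefore gives $Ee^{sF}\le e^{s^2/2}$ for all real $s$. Averaging over $s\sim N(0,1/2)$, we obtain
$$E_\mu e^{F^2/4}\le\sqrt2.\tag{B.3}$$

*Step 3: covariance with $G$.* We show that every $\nu'\propto\exp\{-\frac12y^TH_ty+\ell^Ty-G(y)\}$ on the box has covariance at most $\kappa I$.

For $z$ in the closed box, define $\mu_z$ by replacing $G$ with its tangent plane at $z$. By Brouwer's theorem, we can choose $z$ equal to the mean of $\mu_z$. By hypothesis 3, $G$ exceeds this tangent plane by an amount between $0$ and $\frac12(y-z)^TD(y-z)$. Hence
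$$\frac{d\nu'}{d\mu_z}\le\frac1Z,\qquad Z=E_{\mu_z}\exp\left\{-\tfrac12(y-z)^TD(y-z)\right\}.$$

Write $D=\Gamma^T\Gamma$, where $\Gamma$ has $q$ rows. Let $\varphi$ be the density of $\Gamma(y-z)+\gamma$, with $y\sim\mu_z$ and an independent standard Gaussian $\gamma$. Then $Z=(2\pi)^{q/2}\varphi(0)$. The density $\varphi$ is log-concave and centred, and by Step 2 its covariance is at most $(1+\operatorname{tr}D)I$. Jensen's inequality and the maximum entropy property of the Gaussian give
$$\log\varphi(0)\ge\int\varphi\log\varphi\ge-\tfrac q2\log\{2\pi e(1+\operatorname{tr}D)\}.$$
Thus $\log(1/Z)\le\frac q2\log(e\sum_i\beta_i)$. For $F=\xi^T(y-z)$ with $|\xi|=1$, inequality (B.3) gives
$$E_{\nu'}F^2\le4\log E_{\nu'}e^{F^2/4}\le4\log(\sqrt2/Z)\le\kappa.$$

*Step 4: adding strong convexity.* Let $y\sim\nu$, and observe $Y_t=t\,y_{\rm narrow}+W_t$, where $W$ is an independent Brownian motion. The conditional law of $y$ given $Y_t$ has the form treated in Step 3.

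Put $v(t)=E\operatorname{Var}(F\mid Y_t)$. For bounded $F$, the variance identity of stochastic localisation (Eldan, 2013; Chen and Eldan, 2022) reads
$$v'(t)=-E\,\big|\operatorname{Cov}(F,y_{\rm narrow}\mid Y_t)\big|^2.$$
By Step 3 and Cauchy–Schwarz, $v'\ge-\kappa v$ on $[0,1]$. Hence $\operatorname{Var}_\nu F\le e\,v(1/\kappa)$.

At $t=1/\kappa$, the conditional potential has Hessian at least $I/\kappa$, with diagonal entries at most $\beta_i$. Apply (B.2) conditionally on $Y_t$, and average using the concavity of $\mathcal D_i$. ∎

### B3. Within a cell

Fix a cell $R$ with basis $B$, and use the non-basic components $x_N$ as coordinates on $\{Ax=g\}$.

**Lemma 8.** *For $L\ge2$, put $s=CmL\varepsilon^{-2}$ and $\Lambda=Cms\log(s\tau)$. Then, for $f\in L^2(p)$,*
$$\mathcal V(f;p_{R^\circ})\le\Lambda\sum_{i\notin B}P_{ii}\,\mathcal D_i(f;p_R)+\Lambda\tau e^{-L/2}\int_Rf^2dp.$$

*Proof.* Let $I_j$ have endpoints $l_j$ and $r_j$. Omitting terms with an infinite endpoint, define the penalty
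$$\Psi(x)=\sum_{j\in B}\frac L{2\eta_j^2}\left\{(l_j+3\eta_j-x_j)_+^2+(x_j-r_j+3\eta_j)_+^2\right\}.$$
Extend the density of $p$ to the whole affine space by its Gaussian formula. Multiply it by $e^{-\Psi}$ and restrict it to $x_N\in\prod_{i\notin B}I_i$. Call the resulting measure $\nu$. It imposes no bounds on $x_B$.

We have $\nu=p$ on $R^\circ$ and $\nu\le p$ on $R$. Moreover $\nu\le e^{-L/2}p$ on the *edge*
$$R^{\rm e}=\{x\in R:\operatorname{dist}(x_j,I_j^c)\le2\eta_j\text{ for some }j\in B\}.$$

*Step 1: the measure $\nu$ satisfies Lemma 7.* Let $P'=P_{NN}-P_{NB}P_{BB}^{-1}P_{BN}$. Then $P'\succeq I$ and $P'_{ii}\le P_{ii}$. The difference $x^TPx-x_N^TP'x_N$ is a non-negative quadratic form of rank at most $m$.

The potential of $\nu$ is thus $\frac12x_N^TP'x_N+G(x_N)$, with $G$ convex. Hypothesis 3 holds with $q=2m$ if $D$ is the Hessian in $x_N$ of
$$\tfrac12\left(x^TPx-x_N^TP'x_N\right)+\sum_{j\in B}Lx_j^2/\eta_j^2.$$

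Since $A_i=M(M^{-1}A_i)$, we have $|\partial x_j/\partial x_i|\le\sigma_jw_i$ for $j\in B$ and $i\notin B$. Also $\sigma_jP_{jj}^{1/2}\le2$, by (A.1). The triangle inequality for the norm defined by $P$ gives
$$P'_{ii}+D_{ii}\le\left(P_{ii}^{1/2}+2mw_i\right)^2+72mL\varepsilon^{-2}w_i^2\le CmL\varepsilon^{-2}\max(P_{ii},w_i^2).\tag{B.4}$$

Call $i$ wide if $w_i\le2P_{ii}^{1/2}$, and then put $y_i=x_i$. Otherwise call $i$ narrow, and put $y_i=w_ix_i/4$. Hypothesis 1 follows from $P'\succeq I$.

For narrow $i$, (A.1) gives $\rho_i\le2/w_i<P_{ii}^{-1/2}$ throughout $I_i$. Hence $\delta_i\le2/w_i$ there, and $I_i$ has length at most $4/w_i$. The rescaled diagonal entry of $P'$ is at most $16P_{ii}/w_i^2<4$. This is hypothesis 2.

By (B.4) and $P_{ii}\ge1$, hypothesis 4 holds with $\beta_i=sP_{ii}$. Applying Lemma 7 to $F=f\mathbf 1_R$, we obtain
$$\mathcal V(f;p_{R^\circ})\le\mathcal V(F;\nu)\le Cms\log(s\tau)\sum_{i\notin B}P_{ii}\,\mathcal D_i(F;\nu).\tag{B.5}$$

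*Step 2: restoring the bounds.* Fix all non-basic coordinates but the $i$-th, and let $\mu$ be the resulting unnormalised slice of $\nu$. Denote by $S$, $S^{\rm e}$ and $O$ the parts of the slice in $R$, in $R^{\rm e}$, and outside $R$. We claim that
$$\min\{\mu(S),\mu(O)\}\le2\mu(S^{\rm e}).\tag{B.6}$$

This is clear if $S=S^{\rm e}$, so assume otherwise. The set $S$ is an interval. Suppose that the part $O_+$ of $O$ to its right has positive length. Then some basic $x_j$ leaves $I_j$ at the right end of $S$. Parametrise the line by $t$, with this end at $t=0$ and with $x_j$ moving at speed $\eta_j$. As $S\ne S^{\rm e}$, we have $(-2,0)\subset S^{\rm e}$.

Let $\phi$ be the log-density of $\mu$, extended to the whole line by its formula. It is concave, and the penalty makes it $L$-strongly concave on $[-3,\infty)$. There are two cases.

- If $\phi'(-1)\le0$, then $\phi(t+1)\le\phi(t)-L/2$ for all $t\ge-1$. Summing a geometric series gives $\mu(O_+)\le\mu((-1,0))\le\mu(S^{\rm e})$.
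- If $\phi'(-1)>0$, then $\phi(t-1)\le\phi(t)-L/2$ for all $t\le-1$. Hence $\mu((-\infty,-2))\le\mu((-2,-1))$, and $\mu(S)\le2\mu(S^{\rm e})$.

The same alternative holds at the left end of $S$. This proves (B.6).

Let $\bar f$ be the $\mu$-mean of $f$ on $S$. By (B.6),
$$\mathcal V(F;\mu)=\mathcal V(f;\mu_S)+\bar f^{\,2}\,\frac{\mu(S)\mu(O)}{\mu(S)+\mu(O)}\le\mathcal V(f;\mu_S)+2\bar f^{\,2}\mu(S^{\rm e}).$$
Since $\bar f^{\,2}\le2(f-\bar f)^2+2f^2$, this is at most $5\mathcal V(f;\mu_S)+4\int_{S^{\rm e}}f^2d\mu$. Integrating over slices and comparing $\nu$ with $p$, we obtain
$$\mathcal D_i(F;\nu)\le5\,\mathcal D_i(f;p_R)+4e^{-L/2}\int_Rf^2dp.$$
Substitution in (B.5) completes the proof. ∎

### B4. Proof of Theorem 1

Given $\omega$, let $K_\omega$ be the kernel of one Gibbs update. On each cell it is an average of conditional expectations. It is therefore self-adjoint on $L^2(p)$, with spectrum in $[0,1]$. The same holds for the kernel of one iteration, $K=E\,K_\omega^J$.

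Put $\Delta_\omega=I-K_\omega$. Each non-basic index $i$ is drawn with probability at least $P_{ii}/\tau$. Summing Lemma 8 over the cells thus gives
$$\mathcal O_\omega(f)\le\Lambda\tau\langle f,\Delta_\omega f\rangle+\Lambda\tau e^{-L/2}\|f\|^2.$$

The quadratic form $\mathcal O_\omega$ also satisfies $0\le\mathcal O_\omega(f)\le\|f\|^2$. Split $f$ into its spectral parts for $\Delta_\omega\le1/\tau$ and for $\Delta_\omega>1/\tau$. Apply the first bound to the former and the second to the latter. As $\Lambda\ge1$,
$$\mathcal O_\omega(f)\le2\Lambda\left\langle f,\min(1,\tau\Delta_\omega)f\right\rangle+2\Lambda\tau e^{-L/2}\|f\|^2.$$

Let $f$ have mean zero, and average over $\omega$. By Lemma 6, the left-hand side is at least $c\varepsilon^2\|f\|^2$. Since $m<n\le\tau$, both $\Lambda$ and $1/\varepsilon$ are bounded by fixed polynomials in $\tau$ and $L$. Taking $L=C\log\tau$ with $C$ large makes the last term at most $\frac12c\varepsilon^2\|f\|^2$. Therefore
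$$E\left\langle f,\min(1,\tau\Delta_\omega)f\right\rangle\ge\frac{c\,\varepsilon^2}{\Lambda}\|f\|^2\ge\frac{c\,\varepsilon^4}{m^2\log^2\tau}\|f\|^2\ge\frac{c}{m^6\log^{10}\tau}\|f\|^2.$$

Finally, for $u\in[0,1]$,
$$1-(1-u)^J\ge\tfrac12\min(1,Ju)\ge\tfrac12\min(1,J/\tau)\min(1,\tau u).$$
Apply this to $\Delta_\omega$ and average over $\omega$. This gives the stated lower bound on $\langle f,(I-K)f\rangle/\|f\|^2$. ∎
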